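# EXTENSION OF LIPSCHITZ INTEGRANDS UNDER LINEAR DIFFERENTIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

# COUNTEREXAMPLES TO THE CONVERGENCE OF OPTIMAL VALUES AND TO $L^\infty$-TRUNCATION

**Abstract.** An integral functional is minimized over the solutions of a homogeneous first-order system with constant coefficients on the $d$-dimensional torus, the values being confined to a convex body $\Gamma$. The pointwise constraint is then removed by extending the integrand from $\Gamma$ with Lipschitz constant $k$. We show that the optimal values converge as $k\to\infty$, uniformly over $1$-Lipschitz integrands and for every system and every $\Gamma$, if and only if $d=1$. The extension is exact up to a dilation of $\Gamma$, for every system and every $\Gamma$, if and only if $d\le2$. For $d\ge3$ we construct a system and one indefinite quadratic integrand for which a fixed gap remains for all $k$. For the same system, Zhang's $L^\infty$-truncation lemma fails, even when the part to be truncated tends to zero in every $L^p$, $p<\infty$. The systems in the counterexamples do not have constant rank.

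## 0. INTRODUCTION

Hiriart-Urruty [6] compared the problem

$$(\mathcal P)\qquad \text{minimize } I_f(x)=\int_S f(s,x(s))\,d\nu(s)\ \text{ over } x\in\mathcal X \text{ with } x(s)\in\Gamma \text{ a.e.}$$

with the problem

$$(\mathcal P)_{\Gamma,k}\qquad \text{minimize } I_{f_{\Gamma,k}} \text{ over } \mathcal X,\qquad f_{\Gamma,k}(s,x)=\inf_{u\in\Gamma}\{f(s,u)+k(s)|x-u|\}.$$

Here $f(s,\cdot)$ is Lipschitz on $\Gamma$ and need not be convex. If the space $\mathcal X$ is decomposable and $k$ exceeds the Lipschitz constant, the two problems have the same value and the same solutions ([6], Theorem 2.1). The remark following that theorem asserts that solutions of $(\mathcal P)$ solve $(\mathcal P)_{\Gamma,k}$ without decomposability, and the multiplier rule of [6] rests on it. The singular multipliers of Rockafellar and Wets [10] already suggest that some hypothesis is needed. One may still hope that the conclusion survives once $k$ is taken large, or once $\Gamma$ is enlarged. We determine when it does for the spaces $\mathcal X$ defined by a system $\sum_jA_j\partial_jx=0$. This class contains gradient fields, divergence-free fields, and nonanticipative decision rules, the last being defined by $\partial_jx_i=0$ for $j>i$.

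The question leads to truncation theorems. Zhang [15], building on [1] and [8], proved that gradients which approach a ball in $L^1$ can be replaced by gradients with values in a larger ball. Müller [9] replaced the ball by any compact convex set and made the enlargement arbitrarily small. Gallenmüller [3] extended Müller's theorem, under suitable hypotheses, to constraints having a potential of order one or two. Schiffer [11] posed Zhang's question for an arbitrary first-order operator with constant coefficients, called the periodic version property (ZL), and proved it for closed differential forms. Behn, Gmeineder and Schiffer [2] proved it for symmetric divergence-free fields. These results are all positive, and we know of no earlier operator for which (ZL) was shown to fail.

Section 1 relates optimal values to truncation and treats nonanticipativity, which covers the case of one variable. In Section 2 we prove that every system in two variables has (ZL), so that the extension is exact up to a dilation of $\Gamma$. An example with four unknowns, a polytope and linear costs shows that the dilation cannot be dispensed with, however large $k$ is.

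Section 3 contains the main construction, a system in three variables for which no dilation suffices. For one quadratic integrand, the field $0$ solves $(\mathcal P)$ for every convex body with $0$ in its interior, while the value of $(\mathcal P)_{\Gamma,k}$ stays below a fixed negative number for all integrable $k$. The system also violates (ZL) under a much stronger hypothesis than smallness in $L^1$. After adding two unknowns, it yields a compact set whose $1$- and $2$-quasiconvex hulls differ. The thresholds in $d$ are collected in Theorem 3.3.

The examples start from two familiar phenomena: the resonance of oscillations in three directions, as in Šverák's example [14], and the focusing of waves, which Littman [7] used to disprove $L^p$ estimates. A focusing wave is ordinarily large near its focus, which makes it useless here. We use a double characteristic, so that the amplitude can vanish at the focus and the wave stays bounded.

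## 1. COMPARISON OF OPTIMAL VALUES

**1.1.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $S=\mathbb T^d$, with normalized Lebesgue measure $\nu$. A *system* is an operator $\mathcal A=\sum_{j=1}^dA_j\partial_j$, where the $A_j$ are constant real matrices with $n$ columns. We set

$$\mathcal X=\{x\in L^1(S;\mathbb R^n)\mid \mathcal Ax=0 \text{ in the sense of distributions}\}.$$

The closed Euclidean unit ball is denoted by $B$. A *convex body* is a compact convex set with $0$ in its interior. Integrands are measurable and integrable in $s$. The values of $(\mathcal P)$ and $(\mathcal P)_{\Gamma,k}$ are denoted by $v(f,\Gamma)$ and $v_k(f,\Gamma)$. Always $v_k(f,\Gamma)\le v(f,\Gamma)$.

**Definition 1.1.** The system has property

(C) if, for every convex body $\Gamma$, the difference $v(f,\Gamma)-v_k(f,\Gamma)$ tends to $0$ as the constant $k$ tends to $\infty$, uniformly over the integrands that are $1$-Lipschitz on $\Gamma$;

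(D) if, for every convex body $\Gamma$, there are constants $R,k\ge1$ such that $v(f,R\Gamma)\le v_k(f,\Gamma)$ for all integrands that are $1$-Lipschitz on $R\Gamma$;

(ZL) if there is $C$ such that, whenever $\lambda>0$ and $x_m\in\mathcal X$ satisfy $\int_{\{|x_m|>\lambda\}}|x_m|\,d\nu\to0$, there are $y_m\in\mathcal X$ with $\|y_m\|_\infty\le C\lambda$ and $\|x_m-y_m\|_1\to0$.

**1.2.** For $x\in\mathcal X$, put

$$E_\Gamma(x)=\int_S\operatorname{dist}(x(s),\Gamma)\,d\nu,\qquad D_\Gamma(x)=\inf\{\|x-y\|_1\mid y\in\mathcal X,\ y(s)\in\Gamma\text{ a.e.}\}.$$

**PROPOSITION 1.1.** *Let $\Gamma\subset\Gamma'$ be convex bodies, $k\ge1$ and $\gamma\ge0$. Suppose that $D_{\Gamma'}\le\gamma+(k-1)E_\Gamma$ on $\mathcal X$. Then $v(f,\Gamma')\le v_k(f,\Gamma)+\gamma$ for every $f$ that is $1$-Lipschitz on $\Gamma'$.*

Proof. For $u\in\Gamma$, $y\in\Gamma'$ and $x\in\mathbb R^n$,

$$f(s,y)\le f(s,u)+k|x-u|-(k-1)\operatorname{dist}(x,\Gamma)+|x-y|.$$

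Minimizing over $u$ and integrating gives $v(f,\Gamma')\le I_{f_{\Gamma,k}}(x)-(k-1)E_\Gamma(x)+D_{\Gamma'}(x)$ for all $x\in\mathcal X$. ∎

This argument applies to any subspace of $L^1$. The following elementary estimate concerns the recourse problem of [6], Section 3.

**PROPOSITION 1.2.** *Let $\mathcal B_1\subset\dots\subset\mathcal B_N$ be σ-fields of a probability space, and let $\mathcal X$ consist of the integrable $x=(x_1,\dots,x_N)$ whose block $x_j$ is $\mathcal B_j$-measurable for each $j$. Let $\Gamma$ be a convex body with $\varrho B\subset\Gamma\subset\lambda B$. If $f$ is $1$-Lipschitz on $\Gamma$ and $k>2$, then*

$$v(f,\Gamma)-v_k(f,\Gamma)\le\frac{2\lambda^2}{\varrho(k-2)}.$$

*In particular, every system in one variable has* (C).

Proof. Fix $x\in\mathcal X$ and $\gamma>0$. Define $y_j$ successively as the point nearest to $x_j/(1+\gamma)$ among those for which $(y_1,\dots,y_j)$ extends to a point of $\Gamma$. Then $y\in\mathcal X$ takes its values in $\Gamma$.

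Where $\operatorname{dist}(x,\Gamma)\le\gamma\varrho$, we have $x\in(1+\gamma)\Gamma$, so $y=x/(1+\gamma)$ and $|x-y|\le\gamma\lambda$. Elsewhere $|x-y|\le\operatorname{dist}(x,\Gamma)+2\lambda$. Hence

$$D_\Gamma(x)\le\gamma\lambda+\Big(1+\frac{2\lambda}{\gamma\varrho}\Big)E_\Gamma(x).$$

Take $\gamma=2\lambda/(\varrho(k-2))$ and apply Proposition 1.1.

When $d=1$, the system says that the component of $x$ orthogonal to $\ker A_1$ is constant. This is the case $N=2$ with $\mathcal B_1$ trivial. ∎

**Remark.** For a fixed $f$ that is *convex* and $1$-Lipschitz on $\Gamma$, one has $v_k\to v$ for every system. Indeed, near-minimizers $x_k$ of $(\mathcal P)_{\Gamma,k}$ satisfy $E_\Gamma(x_k)\to0$. They therefore have a weak cluster point in $L^1$, which is admissible for $(\mathcal P)$, and $I_{f_{\Gamma,1}}$ is weakly lower semicontinuous. A counterexample with a fixed integrand must thus be nonconvex.

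## 2. SYSTEMS IN TWO VARIABLES

**2.1. Exactness up to a dilation.** We first recall the truncation of higher gradients. The argument is the classical one of [1] and [8], and is included because we need it in periodic form.

**LEMMA 2.1.** *Let $\ell\ge1$, $\varphi\in W^{\ell,1}(\mathbb T^2)$ and $\mu>0$. There is $\psi\in W^{\ell,\infty}(\mathbb T^2)$ with*

$$\|\nabla^\ell\psi\|_\infty\le C_\ell\,\mu,\qquad \|\nabla^\ell(\varphi-\psi)\|_1\le C_\ell\int(|\nabla^\ell\varphi|-\mu)^+d\nu.$$

Proof. Put $G=|\nabla^\ell\varphi|$, and let $O$ be the open periodic set where the uncentred maximal function of $G$ exceeds $2\mu$. The weak $(1,1)$ inequality for $(G-\mu)^+$ gives

$$\mu\,\nu(O)+\int_OG\,d\nu\le C\int(G-\mu)^+d\nu .$$

If $O$ is the whole space, take $\psi=0$. Otherwise take a periodic Whitney cover of $O$ by squares $Q_i\subset O$ of side $r_i$, with the usual partition of unity $(\chi_i)$ ([12], Chapter VI). The mean of $G$ on any fixed dilate of $Q_i$ is at most $C\mu$.

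Let $p_i$ be the polynomial of degree less than $\ell$ such that the derivatives of $\varphi-p_i$ of order less than $\ell$ have mean zero on $Q_i$. Set

$$\psi=\varphi-\sum_i\chi_i(\varphi-p_i).$$

By Poincaré's inequality, the series converges in $W^{\ell,1}$ and $\|\nabla^\ell(\varphi-\psi)\|_1\le C\int_OG\,d\nu$. Off $O$ we have $|\nabla^\ell\psi|=G\le2\mu$ a.e. On $Q_i$ we have $\psi=p_i+\sum_j\chi_j(p_j-p_i)$. Poincaré's inequality on a dilate of $Q_i$ gives $|\nabla^a(p_j-p_i)|\le C\mu r_i^{\ell-a}$ on $Q_i$ whenever $Q_j$ meets $Q_i$. Thus $|\nabla^\ell\psi|\le C\mu$ on $O$ as well. ∎

**THEOREM 2.1.** *For every system in two variables there is $C$ such that, for all $x\in\mathcal X$ and $\lambda>0$, some $y\in\mathcal X$ satisfies*

$$(2.1)\qquad \|y\|_\infty\le C\lambda,\qquad \|x-y\|_1\le C\int(|x|-\lambda)^+d\nu .$$

*Consequently, the system has* (ZL) *and* (D).

Proof. The property (2.1) is preserved by direct sums and by invertible linear changes of the unknowns or of the equations. We use Kronecker's theorem on pencils ([4], Chapter XII). After such changes over $\mathbb R$, the pencil $A(\xi)=\xi_1A_1+\xi_2A_2$ is a direct sum of blocks of the following two kinds.

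(i) *The unknowns are $x_0,\dots,x_\ell$, and the equations are $\partial_2x_i=\partial_1x_{i+1}$ for $0\le i<\ell$.*

If $\ell=0$, truncate pointwise. If $\ell\ge1$, Fourier series show that $x=\bar x+(\partial_1^{\ell-i}\partial_2^i\varphi)_i$, where $\bar x$ is the mean of $x$ and $\varphi\in W^{\ell,1}(\mathbb T^2)$. Let $e$ be the integral in (2.1). If $e\ge\lambda$, take $y=0$. Otherwise $|\bar x|\le2\lambda$, and we apply Lemma 2.1 with $\mu$ a suitable multiple of $\lambda$.

(ii) *Some minor of $A(\xi)$ involving all the columns is a nonzero polynomial.*

Then $A(\xi)$ is injective off finitely many lines through $0$. Let $L_1,\dots,L_J$ be those lines which are rational, and let $\pi_j$ be the orthogonal projection onto the kernel of $A(\xi)$ for $\xi\in L_j\setminus\{0\}$. Let $M_j$ be the average along the closed curves of $\mathbb T^2$ orthogonal to $L_j$. Comparing Fourier coefficients shows that

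$$x\mapsto\bar x+\sum_j\pi_j(M_jx-\bar x)$$

is a projection onto $\mathcal X$. It is bounded on $L^1$ and on $L^\infty$. Apply it to the pointwise projection of $x$ onto $\lambda B$.

This proves (2.1), and (ZL) follows. If $\varrho B\subset\Gamma\subset\lambda B$, then (2.1) gives $D_{R\Gamma}\le CE_\Gamma$ with $R=\max(1,C\lambda/\varrho)$. Proposition 1.1 yields (D). ∎

**2.2. The dilation cannot be removed.** Consider the system

$$(2.2)\qquad x=(a,b,g_1,g_2),\qquad \partial_2a=0,\quad\partial_1b=0,\quad\partial_2g_1=\partial_1g_2,$$

and the polytope

$$\Gamma=\{(a,b,g_1,g_2)\in[-1,1]^4\mid |a+b|\le1+g_1+g_2\}.$$

It satisfies $\frac12B\subset\Gamma\subset2B$.

**THEOREM 2.2.** *For every $\delta>0$ there are a smooth solution $x$ of* (2.2) *and a smooth integrand $f$, linear and $2$-Lipschitz in its second argument, such that*

(a) *$x(s)\in2\Gamma$ everywhere, and $x(s)\in\Gamma$ outside a set of measure at most $\delta$;*

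(b) *$I_f(x)\le-2+\delta$;*

(c) *$v(f,R\Gamma)=-R$ for every $R>0$.*

*Hence, for every integrable $k\ge2$ and every $\eta>0$, some such $f$ has $v(f,\Gamma)=-1$ and $v_k(f,\Gamma)\le-2+\eta$. In particular* (C) *fails, and* (D) *fails for this $\Gamma$ with any $R<2$.*

Proof. Divide $\mathbb T$ into $m\ge1/\delta$ equal arcs $J_1,\dots,J_m$. Fix a small $\varepsilon>0$ and $\rho\in C_c^\infty(0,1)$ with

$$|\rho|\le1,\qquad \int\rho=0,\qquad \int\rho^2\ge1-\varepsilon.$$

Let $r_i$ consist of $N_i$ consecutive compressed copies of $\rho$ filling $J_i$, and let it vanish elsewhere. Its primitive $R_i$ can be taken to vanish outside $J_i$, and then $|R_i|\le2\pi/N_i$. Choose $N_1,N_2,\dots$ successively so that

$$\|R_i\|_\infty\|r_j'\|_\infty\le\varepsilon\qquad\text{for } i>j.$$

Put $r=\sum_ir_i$ and

$$\varphi(s)=\sum_{i>j}\big[R_i(s_1)r_j(s_2)+r_j(s_1)R_i(s_2)\big],\qquad x=\frac{(r(s_1),\,r(s_2),\,\nabla\varphi(s))}{1+2\varepsilon}.$$

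Write $a=r(s_1)$ and $b=r(s_2)$. On $J_i\times J_j$ with $i>j$, the numerator lies within $\varepsilon$ of $(a,b,ab,0)$. This point belongs to $\Gamma$, because $|a+b|\le1+ab$ on $[-1,1]^2$. Since $\Gamma+\varepsilon B\subset(1+2\varepsilon)\Gamma$, we get $x\in\Gamma$ there. The case $i<j$ is symmetric. On the squares $J_i\times J_i$, of total measure $1/m$, the numerator is $(a,b,0,0)\in2\Gamma$. This proves (a).

Now define

$$f(s;a,b,g_1,g_2)=g_1+g_2-r(s_1)a-r(s_2)b .$$

Then $I_f(x)\le-2(1-\varepsilon)/(1+2\varepsilon)$, which gives (b) for small $\varepsilon$.

Let $y=(a,b,g_1,g_2)\in\mathcal X$ take its values in $R\Gamma$. To bound $I_f(y)$ from below we may mollify $y$, so we suppose it smooth. The field $(g_1,g_2)$ is a constant plus the gradient of a periodic function. Hence $g_1+g_2$ has the same mean on the diagonal as on $\mathbb T^2$. It follows that

$$I_f(y)=\frac1{2\pi}\int_0^{2\pi}\big[(g_1+g_2)(\theta,\theta)-r(\theta)(a(\theta)+b(\theta))\big]d\theta\ge-R .$$

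The constant field $(0,0,-R/2,-R/2)$ gives equality, which proves (c).

Finally, let $Z$ be the exceptional set in (a). Then

$$I_{f_{\Gamma,k}}(x)\le I_f(x)+2\int_Z(k+2)\,d\nu,$$

and the last integral tends to $0$ with $\delta$. ∎

**Remark.** For $\eta<1$, these problems have no multiplier of the kind asserted in [6], Theorem 2.2. Such a multiplier $x^*$ annihilates the bounded elements of $\mathcal X$, satisfies $|x^*|\le k$, and is a subgradient on $\Gamma$ of $f(s,\cdot)$ at a solution $x_0(s)$. It would give

$$f_{\Gamma,k}(s,u)\ge f(s,x_0(s))+\langle x^*(s),u-x_0(s)\rangle\qquad\text{for all }u,$$

and hence $I_{f_{\Gamma,k}}(x)\ge-1$.

## 3. A SYSTEM IN THREE VARIABLES

**3.1. The system and the data.** In this section $S=\mathbb T^3$, $t=s_1$ and $D=-i\nabla$. The letters $c$ and $C$ denote positive absolute constants. Consider the homogeneous polynomials of degree six

$$P(\xi)=\big[\xi_2^3+i\xi_3(\xi_1\xi_3-\xi_2^2)\big]^2=\sum_\alpha p_\alpha\xi^\alpha,\qquad Q(\xi)=\xi_2^6=\sum_\alpha q_\alpha\xi^\alpha.$$

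The unknown is $x=(W_\alpha,H_\alpha)_{|\alpha|=6}\in\mathbb C^{56}=\mathbb R^{112}$, and the system is

$$(3.1)\qquad \partial_aW_{\kappa+e_b}=\partial_bW_{\kappa+e_a},\qquad \partial_aH_{\kappa+e_b}=\partial_bH_{\kappa+e_a},\qquad \partial_a\sum_\alpha(p_\alpha W_\alpha-q_\alpha H_\alpha)=0,$$

for all multi-indices $|\kappa|=5$ and all $a,b\in\{1,2,3\}$. We single out the components $w=W_{(0,0,6)}$ and $h=H_{(0,0,6)}$.

**LEMMA 3.1.** *Every $x\in\mathcal X$ satisfies $P(D)w=Q(D)h$. Suppose moreover that $x\in L^2$, and let $\beta=\beta(t)$ be measurable, with values in $[-1,4]$ and mean at least $16/11$. Then*

$$(3.2)\qquad \int_S\big(12|h|^2+\beta|w|^2\big)\,d\nu\ge0 .$$

Proof. At a frequency $\xi\ne0$, the equations (3.1) say that there are numbers $\psi,\varphi$ with

$$\widehat W_\alpha=\xi^\alpha\psi,\qquad \widehat H_\alpha=\xi^\alpha\varphi,\qquad P(\xi)\psi=Q(\xi)\varphi .$$

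This gives the first assertion.

Let $(\xi_1,\xi_2)\neq0$. If $\xi_3=0$, then $\hat w(\xi)=0$. If $\xi_3\ne0$, then $P(\xi)\ne0$ and $|Q(\xi)|\le|P(\xi)|$. In both cases $|\hat w(\xi)|\le|\hat h(\xi)|$. Thus $w=w_1+w_2$, where $w_1$ depends only on $s_3$ and $\|w_2\|_2\le\|h\|_2$. Consequently

$$\int\beta|w|^2d\nu\ge\tfrac{16}{11}\|w_1\|_2^2-8\|w_1\|_2\|w_2\|_2-\|w_2\|_2^2\ge-12\|w_2\|_2^2 .\qquad∎$$

We next describe a family of solutions. For an integer $N\ge2$ and $2N<j\le3N$, put

$$c_j=(j/N)^3\in[8,27],\qquad \mathrm e_j(s)=\exp i\big(j^2t/N+Njs_2+N^3s_3\big)\quad\text{on }\mathbb R\times\mathbb T^2 .$$

All sums over $j$ are taken over this range. Substitution gives

$$(3.3)\qquad P(D)\big(a(t)\mathrm e_j\big)=N^{12}\big[(\partial_t+c_j)^2a\big]\mathrm e_j,\qquad Q(D)\big(b(t)\mathrm e_j\big)=N^{12}c_j^2\,b\,\mathrm e_j .$$

Therefore, for any smooth $\sigma$ and any coefficients $g_j$, the functions

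$$(3.4)\qquad w=\sigma(t)\sum_jg_je^{-c_jt}\mathrm e_j,\qquad h=\sigma''(t)\sum_jg_jc_j^{-2}e^{-c_jt}\mathrm e_j$$

satisfy $P(D)w=Q(D)h$. The formulas

$$(3.5)\qquad W_\alpha=N^{-18}D^\alpha w,\qquad H_\alpha=N^{-18}D^\alpha h$$

then define a solution of (3.1) on $\mathbb R\times\mathbb T^2$ whose distinguished components are $w$ and $h$. In our examples $\sigma$ vanishes for large negative $t$ and grows at most linearly, with bounded derivatives. Summing the translates by $2\pi\mathbb Z$ in $t$ then produces a smooth element of $\mathcal X$ with mean zero.

The factors involving $c_j$ are handled by a standard multiplier bound. For $\mu\in C^2([2,3])$, $1\le p\le\infty$ and any coefficients $\gamma_j$,

$$(3.6)\qquad \Big\|\sum_j\mu(j/N)\gamma_je^{ij\theta}\Big\|_{L^p(\mathbb T)}\le C\|\mu\|_{C^2}\Big\|\sum_j\gamma_je^{ij\theta}\Big\|_{L^p(\mathbb T)} .$$

Indeed, $\mu$ has a compactly supported $C^2$ extension whose Fourier transform has integral norm at most $C\|\mu\|_{C^2}$. Fourier inversion then expresses the first sum as a superposition of translates of the second.

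**3.2. A fixed integrand.** Let $\beta=-1$ on $[0,\pi)$ and $\beta=4$ on $[\pi,2\pi)$, and define

$$f(s,x)=12|h|^2+\beta(t)|w|^2 .$$

This integrand is Lipschitz on every bounded set, uniformly in $s$.

**THEOREM 3.1.** *Let $\Gamma$ be a convex body containing $\varrho B$. For the system* (3.1) *and the integrand above, $0$ solves $(\mathcal P)$, and*

$$v(f,R\Gamma)=0\ \text{ for every }R>0,\qquad v_k(f,\Gamma)\le-c\varrho^2\ \text{ for every nonnegative }k\in L^1(S).$$

Proof. The first assertions follow from (3.2), since $\beta$ has mean $3/2$.

Fix a smooth $\sigma_1$ with $\sigma_1=0$ on $(-\infty,0]$, $\sigma_1(t)=t$ for $t\ge1$, and $0\le\sigma_1(t)\le t$ in between. For $N\ge50$, take in (3.4)

$$\sigma(t)=\sigma_1(Nt)/N,\qquad g_j=N^{-1/2}.$$

Let $x_N\in\mathcal X$ be the periodized solution, with distinguished components $w_N$ and $h_N$.

A. *The component $w_N$ is bounded.* Van der Corput's second derivative test ([5], Theorem 2.2) bounds a sum of $e^{i\phi(j)}$ over at most $N$ consecutive integers by $C(N\lambda^{1/2}+\lambda^{-1/2})$ when $\phi''=\lambda>0$. Here $\lambda=2t/N$. Since $e^{-c_jt}$ decreases in $j$, summation by parts gives

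$$|w|\le C\,(t^{3/2}+t^{1/2})e^{-8t}\qquad(t>0).$$

Hence $\|w_N\|_\infty\le C_0$, with $C_0$ absolute.

B. *All other components tend to zero in $L^1$.* The function $\sigma''$ is supported in $[0,1/N]$ and has bounded $L^1$ norm. For $t$ in this interval, the function

$$\mu(u)=u^{-6}\exp(-u^3t+iu^2Nt)$$

is bounded in $C^2([2,3])$. By (3.6) and the $L^1$ bound for the Dirichlet kernel,

$$\|h_N\|_1\le CN^{-1/2}\log N.$$

Now let $\alpha\ne(0,0,6)$. Each of the $N$ terms of $w$ or $h$ has norm $O(N^{-1/2})$ in $L^1(\mathbb R\times\mathbb T^2)$. Derivatives in $t$, $s_2$ and $s_3$ multiply this bound by at most $CN$, $3N^2$ and $N^3$, respectively. Since $\alpha_3\le5$, the components (3.5) have $L^1$ norm at most $CN\cdot N^{-1/2}\cdot N^{-1}$.

Thus, if $x_N^0$ denotes the field with component $w_N$ and all other components zero,

$$(3.7)\qquad \|x_N-x_N^0\|_1\to0 .$$

C. *The cost of $x_N^0$ is negative.* By Parseval's identity, for $t>0$,

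$$\sigma(t)e^{-27t}\le\|w(t,\cdot)\|_{L^2(\mathbb T^2)}\le te^{-8t}.$$

The left side exceeds $0.011$ on $[0.02,0.06]$. For $t\ge2$, we have $\sum_{m\ge0}(t+2\pi m)e^{-8(t+2\pi m)}<10^{-6}$. Therefore $\|w_N(t,\cdot)\|_2$ is at least $10^{-2}$ on $[0.02,0.06]$ and at most $10^{-6}$ on $[2,2\pi]$. For every translation $\theta\in[0,1]\times\mathbb T^2$, it follows that

$$(3.8)\qquad \int_S\beta(t)|w_N(s-\theta)|^2d\nu(s)\le-10^{-7}.$$

D. *Conclusion.* Averaging over these translations, we find $\theta_N$ such that

$$\int_Sk(s)\,|x_N-x_N^0|(s-\theta_N)\,d\nu(s)\le2\pi\|k\|_1\|x_N-x_N^0\|_1 .$$

Evaluate $I_{f_{\Gamma,k}}$ at $(\varrho/C_0)x_N(\cdot-\theta_N)$, using the point $(\varrho/C_0)x_N^0(s-\theta_N)\in\Gamma$ in the infimum that defines $f_{\Gamma,k}$. By (3.7) and (3.8), the result is at most $-10^{-7}\varrho^2/C_0^2+o(1)$. ∎

The fields of this proof belong to every $L^p$, so the choice of the underlying space in [6] does not affect the conclusion. The constraint $\Gamma$ is not even active at the solution $0$.

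For a compact $K\subset\mathbb R^n$, let $K^{(p)}$ be the set of $z$ for which

$$\inf\Big\{\int_S\operatorname{dist}(x,K)^p\,d\nu\ \Big|\ x\in\mathcal X\text{ has mean }z\Big\}=0.$$

A principal use of truncation in [2], [11] and [15] is to show that this *$p$-quasiconvex hull* does not depend on $p$.

**COROLLARY 3.1.** *There are a system in three variables and a compact set $K$ with $K^{(1)}\ne K^{(2)}$.*

Proof. Add to (3.1) two real unknowns $b$ and $e$, with $\partial_2b=\partial_3b=0$ and no equation for $e$. Let

$$K=\{(x,b,e)\mid |x|\le C_0,\ -1\le b\le4,\ e=12|h|^2+b|w|^2\}.$$

By (3.8), the means of $\beta|w_N|^2$ converge along a subsequence to some $e_0<0$. The fields $(x_N,\beta,\beta|w_N|^2)$, corrected by constants tending to $0$, show that $z=(0,3/2,e_0)\in K^{(1)}$.

Suppose that solutions $(y_m,b_m,e_m)$ of mean $z$ approach $K$ in $L^2$. Let $\beta_m$ be the pointwise projection of $b_m$ onto $[-1,4]$. It depends only on $t$, and its mean tends to $3/2$. Comparing with nearest points in $K$, we see that $e_0$ differs by $o(1)$ from the integral (3.2) formed with $y_m$ and $\beta_m$. Hence $e_0\ge0$, a contradiction. ∎

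**3.3. Arbitrary penalties.** In Theorem 3.1 the component $h_N$ is small in $L^1$ but not in $L^2$. One might therefore try to repair the method with a penalty of faster growth. The next theorem shows that no finite penalty works uniformly in the integrand. Its proof uses a wave that focuses at two nearby times.

**THEOREM 3.2.** *For every $M\ge1$ and $\delta>0$ there is a smooth solution $x$ of* (3.1) *such that*

(a) *$|x|\le M$ everywhere, and $|x|\le1$ outside a set of measure at most $\delta$;*

(b) *every bounded $y\in\mathcal X$ satisfies $\|x-y\|_2+\|y\|_\infty/M\ge c$.*

Proof. Choose $0<\tau<1/4$ such that $\tau^2\le\delta$ and $\varepsilon=\tau^2/M^2$ is the reciprocal of an integer. For a large integer $m$, set

$$q=m/\varepsilon,\qquad N=mq,\qquad\text{so that}\quad N/q^2=\varepsilon.$$

Write each $j\in(2N,3N]$ as $j=2N+qr+l$, with $0\le r<m$ and $1\le l\le q$. Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and define

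$$g_j=N^{-1/2}\chi(l/q)\,e^{-i\tau l^2/N},\qquad U(t,\theta)=\sum_jg_je^{i(j\theta+j^2t/N)} .$$

Then $\gamma=\sum_j|g_j|^2$ tends to $1$ as $m\to\infty$.

A. *Estimates for $U$.* Expanding $j^2$ gives

$$(3.9)\qquad |U(t,\theta)|\le N^{-1/2}\sum_{r=0}^{m-1}\big|G(t,\theta+4t+2rt/m)\big|,$$

where

$$G(t,\theta)=\sum_l\chi(l/q)\,e^{i(l\theta+l^2(t-\tau)/N)} .$$

Put $\Lambda=1+|t-\tau|/\varepsilon$. For real $A$,

$$\Big|\int\chi(u)\,e^{i(Au+u^2(t-\tau)/\varepsilon)}du\Big|\le C\Lambda^{-1/2}(1+|A|/\Lambda)^{-2}.$$

For $|A|\le4\Lambda$ this is van der Corput's lemma ([13], Chapter VIII), or is trivial if $\Lambda\le2$. For $|A|>4\Lambda$ it follows from two integrations by parts. Poisson's summation formula now gives

$$(3.10)\qquad |G(t,\theta)|\le Cq\Lambda^{-1/2}\sum_{a\in\mathbb Z}\big(1+q|\theta+2\pi a|/\Lambda\big)^{-2}.$$

For $0<|t|\le1$, the points $2rt/m+2\pi a$ are at mutual distance at least $2|t|/m$. Inserting (3.10) into (3.9), we obtain

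$$|U(t,\theta)|\le C(\varepsilon\Lambda)^{-1/2}\big(1+\varepsilon\Lambda/|t|\big).$$

Since $\varepsilon\Lambda=\varepsilon+|t-\tau|\le3$ and $|t|\le\tau+\varepsilon\Lambda$, it follows that

$$(3.11)\qquad |t|\,\|U(t,\cdot)\|_\infty\le C\big(1+\tau(\varepsilon+|t-\tau|)^{-1/2}\big)\qquad(|t|\le1).$$

The right side is always at most $CM$. It is at most $C$ when $|t-\tau|\ge\tau^2$.

The majorant in (3.10) has $L^1(\mathbb T)$ norm at most $C\Lambda^{1/2}$. At $t=\tau$ we have $\Lambda=1$, so (3.9) gives

$$\|U(\tau,\cdot)\|_1\le CmN^{-1/2}=C\varepsilon^{1/2}=C\tau/M.$$

At $t=0$ we have the exact factorization

$$|U(0,\theta)|=N^{-1/2}\Big|\sum_re^{iqr\theta}\Big|\,|G(0,\theta)|.$$

The middle factor has period $2\pi/q$ and mean at most $m^{1/2}$. The majorant in (3.10) varies by at most a constant factor over each such period. Hence $\|U(0,\cdot)\|_1\le C\big((1+\tau/\varepsilon)/q\big)^{1/2}$, which tends to $0$ as $m\to\infty$. We fix $m$ so large that

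$$(3.12)\qquad \tfrac12\le\gamma\le2,\qquad \|U(0,\cdot)\|_1+\|U(\tau,\cdot)\|_1\le C\tau/M .$$

B. *The solution.* Fix $\sigma\in C_c^\infty(-1,1)$ with $\sigma(t)=t$ for $|t|\le1/2$. Let $x$ be given by (3.4) and (3.5), extended periodically. By (3.6),

$$|w|\le C|t|\,\|U(t,\cdot)\|_\infty,\qquad |h|\le C|\sigma''(t)|\,\|U(t,\cdot)\|_\infty .$$

The function $\sigma''$ vanishes for $|t|\le1/2$, so $|h|\le C$ by (3.11). The remaining components are $O(N^{-1/2})$ uniformly, by the termwise estimate used in part B of the preceding proof. Thus $|x|\le CM$ everywhere, and $|x|\le C$ outside the slab $|t-\tau|<\tau^2$. Dividing $x$ by an absolute constant gives (a) and only changes the constant in (b). It remains to prove (b) for the present $x$.

C. *Bounded solutions stay away from $x$.* Let $y\in\mathcal X$ be bounded, with distinguished components $\tilde w$ and $\tilde h$. For $|t|<1$, let $a_j(t)$ and $b_j(t)$ be the integrals over $(s_2,s_3)$ of $\tilde w\,\overline{\mathrm e_j}$ and $\tilde h\,\overline{\mathrm e_j}$. By Lemma 3.1 and (3.3), we have $(\partial_t+c_j)^2a_j=c_j^2b_j$ in the sense of distributions. Therefore

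$$\Phi_y(t)=\sum_j\overline{g_j}\,e^{c_jt}a_j(t)\qquad\text{satisfies}\qquad \Phi_y''(t)=\sum_j\overline{g_j}\,c_j^2e^{c_jt}b_j(t).$$

In particular $\Phi_y$ has a $C^1$ representative. It depends linearly on $y$, and $\Phi_x=\gamma\sigma$.

The Cauchy–Schwarz and Bessel inequalities bound the $L^2(-1,1)$ norms of $\Phi_{x-y}$ and $\Phi_{x-y}''$ by $C\|x-y\|_2$. Hence

$$(3.13)\qquad \sup_{|t|<1}|\Phi_x'(t)-\Phi_y'(t)|\le C\|x-y\|_2 .$$

On the other hand, $\Phi_y(t)$ is the integral of $\tilde w(t,\cdot)$ against the conjugate of $\sum_jg_je^{c_jt}\mathrm e_j$. By (3.6),

$$|\Phi_y(t)|\le C\|y\|_\infty\|U(t,\cdot)\|_1$$

for almost every $t$, and by continuity for every $t$. Combining this with (3.12) and (3.13), we get

$$\frac\tau2\le\Phi_x(\tau)-\Phi_x(0)\le|\Phi_y(\tau)|+|\Phi_y(0)|+C\tau\|x-y\|_2\le C\tau\Big(\frac{\|y\|_\infty}M+\|x-y\|_2\Big).$$

Dividing by $\tau$ proves (b). ∎

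**COROLLARY 3.2.** *The system* (3.1) *has the following properties.*

(a) *There are smooth $x_m\in\mathcal X$ with $\int_{\{|x_m|>1\}}|x_m|^p\,d\nu\to0$ for every $p<\infty$, such that no uniformly bounded sequence $y_m\in\mathcal X$ satisfies $x_m-y_m\to0$ in measure. In particular,* (ZL) *fails.*

(b) *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0)=0$. For all $R\ge1$ and $\eta>0$, there is a convex $1$-Lipschitz integrand $f$ with*

$$v(f,RB)\ge c/R,\qquad \inf_{y\in\mathcal X}\int_S\big[f(s,y(s))+\omega(\operatorname{dist}(y(s),B))\big]d\nu\le\eta .$$

Proof. (a) Take $M=m$ and $\delta=e^{-m}$ in Theorem 3.2. If $(y_m)$ were uniformly bounded, the functions $|x_m-y_m|^2$ would be uniformly integrable. Convergence in measure would then imply convergence in $L^2$, contradicting part (b) of the theorem.

(b) Take $M$ equal to a large absolute multiple of $R$, and put $f(s,u)=|u-x(s)|$. The infimum is at most $\delta\omega(M)$. For $y\in\mathcal X$ with $\|y\|_\infty\le R$, the theorem gives

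$$c\le\|x-y\|_2^2\le(1+R)\|x-y\|_1+\delta(M+R)^2 .$$

Choose $\delta$ sufficiently small. ∎

**3.4. The thresholds.** A system in $d$ variables becomes a system in more variables, with the same solutions, when one adds the equations $\partial_jx=0$ for $j>d$. The properties of Definition 1.1 in one variable, and the counterexamples above, are carried over in this way. Proposition 1.2, Theorems 2.1, 2.2 and 3.1, and Corollary 3.2 therefore give the following statement.

**THEOREM 3.3.** *Consider all homogeneous first-order systems with constant coefficients on $\mathbb T^d$.*

(a) *All of them have* (C) *if and only if $d=1$.*

(b) *All of them have* (D) *if and only if $d\le2$.*

(c) *All of them have* (ZL) *if and only if $d\le2$.*

*For $d\ge3$, the convergence $v_k(f,\Gamma)\to v(f,\Gamma)$ can fail for a fixed quadratic integrand and every convex body $\Gamma$.*

**Remarks.** The symbol of (2.2) changes rank on the two coordinate axes, and that of (3.1) changes rank on the $\xi_1$- and $\xi_3$-axes. Our examples therefore say nothing against truncation for operators of constant rank. A change of rank is not in itself an obstruction, as Proposition 1.2 and Theorem 2.1 show.

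One case is left undecided. For $d=2$, the integrand of Theorem 2.2 depends on $k$, and we do not know whether $v_k(f,\Gamma)\to v(f,\Gamma)$ for every system, every convex body and every *fixed* nonconvex Lipschitz integrand.
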